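# Unrolling the Momentum: A Short Convergence Proof for NGN-M

Claude

*Autonomous unpublished manuscript*

**Abstract.** NGN-M couples heavy-ball momentum with the non-negative Gauss–Newton (NGN) step-size. Islamov, Ajroldi, Orvieto and Lucchi (2025) proved that it converges at rate $\mathcal O(1/\sqrt K)$ on smooth convex problems, assuming neither interpolation nor bounded gradients. We give a short, self-contained proof of their theorem, with the same parameter range and the same constants. Writing out the iterates and completing one square shows that momentum enters the basic inequality of gradient descent only through a factor $(1+\beta)/(1-\beta)$ on the squared steps. What remains is a scalar inequality about a single NGN step. The same argument gives the rate $\mathcal O(1/\sqrt K)$ for every fixed momentum parameter $\beta\in[0,1)$.

## 1 Introduction

Polyak-type step-sizes are computed from the same batch as the gradient they multiply, so they cannot be pulled out of an expectation. Momentum adds a second difficulty, because each update also depends on all earlier batches. Islamov et al. (2025) overcame both for NGN-M, their momentum version of the NGN method of Orvieto and Xiao (2024).

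Their proof handles the two difficulties together. It follows an auxiliary sequence, compares the current batch loss at two consecutive iterates, and splits the step-size into a fixed and a random part. The result is a recursion with a lagged term, which can be absorbed when the momentum is small.

Here we separate the two difficulties. Our contributions are the following:

1. We prove the main theorem of Islamov et al. at full strength from two lemmas of a few lines each. The first is about momentum and involves no loss function or step-size. The second is about the NGN step-size at one point and involves no iteration.
2. With no further work, the proof covers a wider range of parameters. In particular, $\beta$ may be any constant in $[0,1)$ once the step-size hyperparameter is small enough.

## 2 Related Works

**NGN Step-size.** Orvieto and Xiao (2024) established a range, an identity and an inequality for the NGN step-size (their Lemmas 2.1, 4.1 and 4.2). Islamov et al. import the range and the inequality. Our Lemma 2 is a shortened reworking of these results, proved from scratch. The identity it starts from, and the weights with which it mixes that identity with smoothness, are due to Orvieto and Xiao. Schaipp, Gower and Taylor (2026) give a short model-based analysis in terms of a stability index, which for NGN is our quantity $h$. Their analysis does not cover momentum. Its convex bound also requires the NGN model to lie below the loss, which convexity does not guarantee.

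**Heavy-ball Momentum.** Convex analyses of momentum commonly use an auxiliary sequence (Ghadimi et al., 2015; Sebbouh et al., 2021). Oikonomou and Loizou (2025) and Islamov et al. take this route. The closest work to our treatment of momentum is that of Zhang, Shi and Gu (2026). They expand the heavy-ball recursion through a pathwise decoupling identity and cover every $\beta\in[0,1)$ for rescaled Polyak and Armijo step-sizes. Their theorems do not address NGN. Romano, Zaffran and Tibshirani (2026) use the unrolled form of the iterates to study gradient equilibrium.

**Regret Bounds.** Proving a regret bound and taking expectations at the end is the standard online-to-batch argument (Cesa-Bianchi et al., 2004). Srebro et al. (2010) apply it to smooth non-negative losses. Alacaoglu et al. (2020) obtain regret bounds with constant momentum for Adam-type methods, assuming bounded gradients and a bounded domain.

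The original proof is the only earlier proof of the NGN-M theorem that we know of. Table 1 compares it with ours.

*Table 1: What the two proofs use.*

| | Islamov et al. (2025, Appendix D) | This work |
|---|---|---|
| Auxiliary iterates and an equivalence lemma | yes | no |
| Convexity between $x^k$ and | $x^*$ and $x^{k-1}$ | $x^*$ only |
| Splitting of the step-size | yes | no |
| Separate analysis of the first iteration | yes | no |
| Recursion with a lagged function value | yes | no |
| Imported lemmas on NGN | two | none |

## 3 The NGN-M Algorithm

Fix $c>0$, $\beta\in[0,1)$ and $x^{-1}=x^0\in\mathbb R^d$. At iteration $k=0,\dots,K-1$, NGN-M draws a batch $S_k$ with loss $f_{S_k}$ and computes

$$
\gamma_k=\frac{c}{1+\frac{c}{2f_{S_k}(x^k)}\|\nabla f_{S_k}(x^k)\|^2},
\qquad p^k=\gamma_k\nabla f_{S_k}(x^k).
\tag{1}
$$

It then takes the heavy-ball step

$$
x^{k+1}=x^k-(1-\beta)p^k+\beta(x^k-x^{k-1}).
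\tag{2}
$$

The losses are non-negative, so the gradient vanishes whenever $f_{S_k}(x^k)=0$. In that case we set $\gamma_k=c$.

## 4 Theoretical Analysis of NGN-M

### 4.1 Problem Formulation and Notation

The objective is $f=\frac1n\sum_{i=1}^n f_i$, and $x^*$ is a minimizer of $f$. For a batch $S\subseteq[n]$, write $f_S=\frac1{|S|}\sum_{i\in S}f_i$ and $f_S^*=\inf f_S$. The batches are independent copies of a random set $S$ with $\mathbb E f_S=f$, as under uniform sampling.

**Assumption 1.** Every $f_i$ is non-negative and convex, and has an $L$-Lipschitz gradient.

Each $f_S$ inherits these properties. The bounds involve the two finite quantities

$$
\sigma_{\rm int}^2=\mathbb E\,[f(x^*)-f_S^*],\qquad \sigma_{\rm pos}^2=\mathbb E\,[f_S^*].
$$

The output $\overline x^{K-1}$ is drawn uniformly from $x^0,\dots,x^{K-1}$. Throughout, we write

$$
a=cL,\qquad \lambda=\frac{\beta}{1-\beta},\qquad t_+=\max\{t,0\}.
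$$

Summation indices range over $0,\dots,K-1$, and $\beta^0=1$ also when $\beta=0$.

### 4.2 Convergence Guarantees

Our goal is the following result.

**Theorem 1** (Islamov et al., 2025). *Suppose that Assumption 1 holds, $c>0$, and $\beta=\frac{\lambda}{1+\lambda}$ with $0\le\lambda\le\min\{cL,\ \tfrac12(1+cL)^{-1}(1+2cL)^{-1}\}$. Then*

$$
\mathbb E\big[f(\overline x^{K-1})-f(x^*)\big]\le
\frac{(1+2cL)^2\|x^0-x^*\|^2}{cK}
+8cL(1+2cL)^2\sigma_{\rm int}^2
+2cL\,(2cL-1)_+\,\sigma_{\rm pos}^2 .
$$

*For $c$ of order $1/\sqrt K$, the right-hand side is $\mathcal O(1/\sqrt K)$.*

The proof produces a more general bound, from which Theorem 1 follows by estimating the constants.

**Theorem 2.** *Suppose that Assumption 1 holds and $\delta:=1-4\lambda a>0$. Set*

$$
A=\frac{(1+a)(1+2a)}{\delta},\qquad
B=\frac{(1+2\lambda)(1+a)(2a-1)_+}{4\delta}.
\tag{3}
$$

*Then*

$$
\mathbb E\big[f(\overline x^{K-1})-f(x^*)\big]\le
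\frac{A\|x^0-x^*\|^2}{2cK}+(A-1)\,\sigma_{\rm int}^2+B\,\sigma_{\rm pos}^2 .
$$

**Corollary 3.** *Under Assumption 1, for every $\beta\in[0,1)$ and every $c>0$ with $cL\le(1-\beta)/8$,*

$$
\mathbb E\big[f(\overline x^{K-1})-f(x^*)\big]\le
\frac{3\|x^0-x^*\|^2}{2cK}+\frac{8cL}{1-\beta}\,\sigma_{\rm int}^2 .
$$

We make two comments. $(i)$ When $c$ is of order $1/\sqrt K$, the condition $\lambda\le cL$ in Theorem 1 forces $\beta\to0$. Corollary 3 gives the same rate with $\beta$ fixed, for instance at $0.9$. $(ii)$ Randomness enters only in the last line of the proof of Theorem 2. The regret bound (7) before that line holds for every sequence of batches.

**Key Ingredients of the Proof.** Without momentum, any steps $p^k$ satisfy the textbook inequality

$$
2\sum_k\langle p^k,x^k-x^*\rangle\le\|x^0-x^*\|^2+\sum_k\|p^k\|^2 .
$$

With momentum, the last sum becomes $\sum_{j,k}\beta^{|k-j|}\langle p^j,p^k\rangle$. The matrix $(\beta^{|k-j|})$ has row sums at most $1+2\lambda$, so momentum costs at most this factor (Lemma 1). The step-size sits inside $p^k$, so its dependence on the batch plays no role here.

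Lemma 2 then bounds the suboptimality of a batch by the progress of one NGN step, after paying for the enlarged squared step. Its coefficients $A$ and $B$ are deterministic, so we can sum and take expectations. The complete proof is in Appendices A–C.

## 5 Conclusion and Future Work

The convergence of NGN-M follows from a row-sum bound for heavy-ball momentum and a scalar inequality for the NGN step-size. The first applies to any step-size rule and may shorten other analyses. Our argument requires $4\lambda cL<1$, so it leaves open the regime in which $c$ and $\beta$ are both large.

# Appendix

## A Unrolled Formulation of NGN-M

**Lemma 1** (Cost of Momentum). *For arbitrary vectors $p^0,\dots,p^{K-1}$, the iterates (2) satisfy*

$$
2\sum_k\langle p^k,x^k-x^*\rangle\le\|x^0-x^*\|^2+(1+2\lambda)\sum_k\|p^k\|^2 .
$$

*Proof.* By induction, (2) gives $x^{k+1}-x^k=-(1-\beta)\sum_{j\le k}\beta^{k-j}p^j$. Summing these increments,

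$$
x^k=x^0-\sum_{j<k}(1-\beta^{k-j})\,p^j .
$$

Let $P=\sum_kp^k$. The weights $1-\beta^{|k-j|}$ are symmetric and vanish for $j=k$, so

$$
\begin{aligned}
2\sum_k\langle p^k,x^k-x^*\rangle
&=2\langle P,x^0-x^*\rangle-\sum_{j,k}\big(1-\beta^{|k-j|}\big)\langle p^j,p^k\rangle\\
&=\|x^0-x^*\|^2-\|x^0-x^*-P\|^2+\sum_{j,k}\beta^{|k-j|}\langle p^j,p^k\rangle .
\end{aligned}
$$

Drop the negative square. In the last sum, use $\langle p^j,p^k\rangle\le\frac12\|p^j\|^2+\frac12\|p^k\|^2$ and $\sum_j\beta^{|k-j|}\le1+\frac{2\beta}{1-\beta}=1+2\lambda$. ∎

## B Technical Lemma

For iteration $k$, define the non-negative numbers

$$
m_k=f_{S_k}^*,\qquad
u_k=f_{S_k}(x^k)-m_k,\qquad
\theta_k=\frac{\gamma_k}{c}\le1,\qquad
h_k=\frac{\gamma_k}{2}\|\nabla f_{S_k}(x^k)\|^2 .
$$

**Lemma 2** (One NGN Step). *Under the hypotheses of Theorem 2, with $A$ and $B$ as in (3),*

$$
u_k\le A\,\theta_k\big(u_k-(1+2\lambda)h_k\big)+B\,m_k .
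$$

*Proof.* We omit the index $k$ and write $g=\nabla f_S(x)$. Smoothness gives $m\le f_S(x-g/L)\le f_S(x)-\|g\|^2/(2L)$, that is, $\|g\|^2\le2Lu$. Rearranging (1) and then using this bound, we get

$$
(1-\theta)(u+m)=h\le a\theta u .
\tag{4}
$$

Since $m\ge0$, this implies $u\le(1+a)\theta u$.

Now write $(1+2a)h=2h+(2a-1)h$. Apply the inequality in (4) to the first term and the equality to the second:

$$
(1+2a)h\le2a\theta u+(2a-1)(1-\theta)(u+m)\le2au+(2a-1)_+(1-\theta)m .
$$

Because $\delta=(1+2a)-2a(1+2\lambda)$, it follows that

$$
\delta u\le(1+2a)\big(u-(1+2\lambda)h\big)+(1+2\lambda)(2a-1)_+(1-\theta)m .
\tag{5}
$$

Multiply (5) by $(1+a)\theta/\delta$. The claim follows from $u\le(1+a)\theta u$ on the left and $\theta(1-\theta)\le\frac14$ on the right. ∎

## C Convergence of NGN-M

**Proof of Theorem 2.** Let $v_k=f_{S_k}(x^*)-m_k\ge0$. Convexity and $\theta_k\le1$ give

$$
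\langle p^k,x^k-x^*\rangle\ge\gamma_k(u_k-v_k)\ge c\,(\theta_ku_k-v_k).
$$

Also $\|p^k\|^2=2c\,\theta_kh_k$. Lemma 1, divided by $2c$, therefore yields

$$
\sum_k\theta_k\big(u_k-(1+2\lambda)h_k\big)\le\frac{\|x^0-x^*\|^2}{2c}+\sum_kv_k .
\tag{6}
$$

Sum Lemma 2 over $k$, insert (6), and subtract $\sum_kv_k$ from both sides:

$$
\sum_k\big(f_{S_k}(x^k)-f_{S_k}(x^*)\big)\le\frac{A\|x^0-x^*\|^2}{2c}+(A-1)\sum_kv_k+B\sum_km_k .
\tag{7}
$$

Since $S_k$ is independent of $x^k$, the $k$-th term on the left has expectation $\mathbb E[f(x^k)-f(x^*)]$. Moreover, $\mathbb Ev_k=\sigma_{\rm int}^2$ and $\mathbb Em_k=\sigma_{\rm pos}^2$. Take expectations and divide by $K$. ∎

**Proof of Theorem 1.** We have $(1+a)(1+2a)\ge(1+a)^2\ge4a$. The hypothesis $2\lambda(1+a)(1+2a)\le1$ thus gives $\delta\ge\frac12$, and Theorem 2 applies. Using also $\lambda\le a$,

$$
\frac A2\le(1+2a)^2,\qquad
A-1=\frac{a(3+2a+4\lambda)}{\delta}\le6a(1+2a)\le8a(1+2a)^2 .
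$$

If $a\le\frac12$, then $B=0$. Otherwise $\lambda\le\frac16$ and $1+a\le3a$, so

$$
B\le\tfrac12\cdot\tfrac43\cdot3a\,(2a-1)=2a(2a-1).
$$

These are the three stated coefficients. For $c$ of order $1/\sqrt K$, the factor $1+2cL$ stays bounded, and each of the three terms is $\mathcal O(1/\sqrt K)$. ∎

**Proof of Corollary 3.** Here $a\le\frac18$ and $\lambda a\le\frac\beta8$, so $\delta\ge\frac12$ and $B=0$. Apply Theorem 2 with $\frac A2\le\frac98\cdot\frac54\le\frac32$ and $A-1\le2a(4+4\lambda)=\frac{8a}{1-\beta}$. ∎
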